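\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Probabilistic Finite Automata with Symbolic\\ Feedforward Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Dhayalkar's learnability theorem: a randomly initialized symbolic feedforward network can be trained by a gradient method to fit the acceptance probabilities of a probabilistic finite automaton on a finite dataset, with arbitrarily small error. The width of the network is the number of states, and all transition matrices are trained, including the $\varepsilon$-matrix. The proof uses only continuity and a lower bound on a Gaussian density. It shows that a single run of perturbed projected gradient descent drives the error to zero almost surely. Two further results, which this proof does not need, concern unperturbed descent with small steps. It always reaches zero error in the limit with positive probability, and it can fail with positive probability for two states and two strings.
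\end{abstract}

\section{Introduction}

A probabilistic finite automaton (PFA) processes a string by multiplying a probability vector by one stochastic matrix per symbol. Regarding these matrices as shared weights gives a \emph{symbolic feedforward network}. The central result of Dhayalkar~\cite[Proposition~5.1]{D25} is that such networks are learnable. Given finitely many strings labeled with their acceptance probabilities under a PFA with $\varepsilon$-transitions, some such network, initialized randomly and trained by gradient-based optimization, can fit the labels with arbitrarily small error.

The argument in~\cite{D25} passes through five earlier statements, on state vectors, subset construction, $\varepsilon$-closure, simulation and equivalence. Their purpose is to produce parameters with zero error. That training approaches zero error is then asserted without an analysis of the iterates.

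Here one matrix identity replaces the five statements, and one observation supplies the missing step. The loss is small on a ball around the automaton's own matrices. Each perturbed gradient step lands in that ball with probability bounded away from zero, so eventually one does.

This paper contributes the following.
\begin{itemize}
\item A complete proof of learnability, with almost sure convergence, for every PFA and dataset allowed in~\cite[Proposition~5.1]{D25} (Proposition~\ref{prop:main}). The whole argument is in Appendices~\ref{app:equiv} and~\ref{app:main}.
\item A correction to the closure formula of~\cite{D25}. The same proof also gives learnability for the uncorrected architecture (Remark~\ref{rem:sum}).
\item Proofs that unperturbed small-step descent succeeds with positive probability, but not always with probability one (Propositions~\ref{prop:plain} and~\ref{prop:trap}).
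\end{itemize}

\section{Related Work}

\subsection{Formal Automata Theory}
The matrix description of PFAs goes back to Rabin~\cite{Rabin}; see also Paz~\cite{Paz}. Absorbing $\varepsilon$-transitions into the symbol matrices is standard for weighted automata~\cite{DHL}.

\subsection{Gradient Training of Automata}
The architecture and the learnability statement are from~\cite{D25}. Its proof sketch is the only earlier argument for that statement known to us. A similar sketch for alternating automata appears in~\cite{D26}. Umili and Capobianco~\cite{UC} and Papazov, D'Angelo and Flammarion~\cite{PDF} train closely related models and demonstrate successful training experimentally.

\subsection{Global Optimization}
The hitting argument we use is the classical one for random search, due to Matyas~\cite{Matyas} and Solis and Wets~\cite{SW}. Pogu and Souza de Cursi~\cite{PS} proved global convergence for a randomly perturbed gradient method, and theirs is the closest earlier method. We claim no novelty for this principle. Our point is that it suffices for the theorem of~\cite{D25}, and we prove the case we need in full.

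\section{Preliminaries and Formal Definitions}

Let $\mathcal{S}_n$ be the set of $n\times n$ row-stochastic matrices. Distributions are row vectors, and vector norms are Euclidean.

\begin{definition}[PFA with $\varepsilon$-Transitions]
A PFA $\A$ over a finite alphabet $\Sigma$ has $n$ states, an initial distribution $\pi_0$, a set $F$ of accepting states, matrices $T^a\in\mathcal{S}_n$ for $a\in\Sigma$, and an $\varepsilon$-matrix $E\in\mathcal{S}_n$. As in~\cite[Proposition~5.1]{D25}, we assume that closures terminate within $n$ steps: the iteration $s\mapsto sE$ is then at a fixed point, that is, $E^{n+1}=E^n$. The \emph{closure} of $s$ is this fixed point $sE^n$. The automaton takes the closure at the start and after each symbol, and $P_\A(x)$ is the probability that it ends in $F$ on input $x$.
\end{definition}

\begin{definition}[Symbolic Feedforward Network]
Fix $n$, $\pi_0$ and $F$, and let $\one_F$ be the indicator column of $F$. The parameter space is the compact convex polytope $\Theta=\mathcal{S}_n^{|\Sigma|+1}\subset\R^d$, where $d=(|\Sigma|+1)n^2$. The network with parameters $\theta=((T^a)_{a\in\Sigma},E)\in\Theta$ computes
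\begin{equation}\label{eq:net}
f_\theta(x_1\cdots x_L)=\pi_0\,C\,(T^{x_1}C)\cdots(T^{x_L}C)\,\one_F,\qquad C=E^n .
\end{equation}
No termination condition is imposed on the network. For each string, the output is a polynomial in $\theta$ with values in $[0,1]$ on $\Theta$.
\end{definition}

\begin{definition}[Empirical Loss]
For a dataset $\D=\{(x_i,y_i)\}_{i=1}^m$ of strings $x_i$ and labels $y_i\in[0,1]$, put
\[
\Loss(\theta)=\frac1m\sum_{i=1}^m \ell\bigl(y_i,f_\theta(x_i)\bigr),\qquad
\ell(y,z)=y\log\frac yz+(1-y)\log\frac{1-y}{1-z},
\]
omitting terms with coefficient zero. This is the binary cross-entropy used in~\cite{D25}, minus a constant.
\end{definition}

The function $\ell(y,\cdot)\colon[0,1]\to[0,\infty]$ is continuous and vanishes at $y$. It increases strictly as $z$ moves away from $y$, since its derivative is $(z-y)/(z(1-z))$. Hence $\Loss\colon\Theta\to[0,\infty]$ is continuous, and $\Loss(\theta_t)\to0$ implies $f_{\theta_t}(x_i)\to y_i$ for all $i$. The formula for $\Loss$ is smooth on the open set $U\subset\R^d$ where all its denominators are positive. For finite $c$, the set $K_c=\{\theta\in\Theta:\Loss(\theta)\le c\}$ is a compact subset of $U$.

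\begin{definition}[Training]\label{def:train}
Draw $\theta_0$ from any law with a positive density on the relative interior of $\Theta$. Independent Dirichlet rows qualify, as do row-wise softmaxes of independent Gaussians. Fix a step size $\eta>0$ and a noise level $\sigma\ge0$. Let $\xi_0,\xi_1,\dots$ be standard Gaussian vectors in $\R^d$, independent of each other and of $\theta_0$, and let $\Pi$ be the Euclidean projection onto $\Theta$. Set
\begin{equation}\label{eq:train}
v_t=\theta_t-\eta\nabla\Loss(\theta_t)+\sigma\xi_t,\qquad
\theta_{t+1}=\begin{cases}\Pi(v_t)&\text{if }\Loss(\Pi(v_t))\le\Loss(\theta_t),\\ \theta_t&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

For $\sigma=0$ this is the gradient step followed by a projection proposed in~\cite[Appendix~A.7]{D25}, halted if it would raise the loss. As there, the learner is given $n$, $\pi_0$ and $F$, and sees the target's transitions only through $\D$.

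\section{Theoretical Framework}

\begin{theorem}[Equivalence of Networks and PFAs]\label{thm:equiv}
If $\theta^\circ$ lists the matrices of a PFA $\A$, then the network with the same $n$, $\pi_0$ and $F$ satisfies $f_{\theta^\circ}=P_\A$. Conversely, every network of width $n$ computes the acceptance probabilities of a PFA with $n$ states.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:equiv}.

\medskip\noindent Explanation: Formula~\eqref{eq:net} is the law of total probability. The only consequence needed below is that the loss has a zero in $\Theta$.

\medskip\noindent Relation to Prior Work: This is the classical matrix formula~\cite{Rabin,Paz}. It is also~\cite[Theorem~4.10]{D25}, with the following correction.

\begin{remark}[The Closure Operator]\label{rem:closure}
The closure is defined in~\cite[Lemma~4.6]{D25} as the fixed point of $s\mapsto sE$, but later formulas there use $\sum_{j=0}^{n-1}E^j$ in place of $E^n$. For stochastic $E$, this sum has row sums $n$. If every state accepts, the resulting network outputs $n^{L+1}$ on strings of length $L$, although every acceptance probability is $1$. So for $n\ge2$ one must either use the fixed point, as in~\eqref{eq:net}, or let the network's $E$ be non-stochastic. We prove learnability for both choices. Termination is a real hypothesis: it fails when $E$ swaps two states.
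\end{remark}

\section{Learnability of PFAs}

\noindent\textbf{Main result.} The statement in~\cite{D25} specifies neither the gradient method nor the probability of success. We prove it for the method of Definition~\ref{def:train}, with probability one.

\begin{proposition}[Learnability]\label{prop:main}
Let $\A$ be a PFA with $n$ states and $\varepsilon$-transitions, and let $\D$ be any finite dataset with $y_i=P_\A(x_i)$. Train the network of width $n$ by~\eqref{eq:train}, with any $\eta>0$.
\begin{enumerate}
\item[(a)] For every $\sigma>0$, almost surely $\Loss(\theta_t)\to0$ and $\max_i|f_{\theta_t}(x_i)-y_i|\to0$.
\item[(b)] For $\sigma=0$ and every $\delta>0$, a run attains and keeps loss below $\delta$ with positive probability. Hence, almost surely, some run in a sequence of independent restarts does so.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:main}.

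\medskip\noindent Explanation: The loss never increases, so it is enough to hit a small ball around $\theta^\circ$ once. The perturbation does this in (a), and the initialization does it in (b). In particular, (b) holds for any optimizer that returns its best iterate, including Adam on softmax logits. Labels and transition probabilities equal to $0$ or $1$ are allowed.

\medskip\noindent Relation to Prior Work: The sketch in~\cite{D25} ends with the existence of parameters with zero error. The passage from existence to convergence follows the idea of~\cite{Matyas,SW,PS}.

\begin{remark}[The Uncorrected Architecture]\label{rem:sum}
Put $C=\sum_{j=0}^{n-1}E^j$ in~\eqref{eq:net} and let $E$ range over $[0,1]^{n\times n}$, as in the statement of~\cite[Theorem~4.10]{D25}. Include the initial distribution among the parameters, as in~\cite[Appendix~A.5]{D25}. Since outputs can exceed $1$, use the mean squared error. If $C_\A$ is the closure matrix of $\A$, then the initial distribution $\pi_0C_\A$, the symbol matrices $T^aC_\A$ and the choice $E=0$ reproduce $P_\A$. The loss is thus a nonnegative polynomial with a zero on a compact convex polytope. Steps 2 and 3 of Appendix~\ref{app:main} apply unchanged and give (a) and (b). This works for any convention on $\varepsilon$-transitions under which $C_\A$ is stochastic. If one instead \emph{defines} the labels by the formula with the sum, then the target's own matrices give the zero, and $\pi_0$ can stay fixed.
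\end{remark}

The next two propositions describe training without perturbation more precisely. Neither is used above.

\begin{proposition}[Convergence Without Perturbation]\label{prop:plain}
In the setting of Proposition~\ref{prop:main}, let $\sigma=0$. There are $c,\eta_0>0$ such that, if $\eta\le\eta_0$ and $\Loss(\theta_0)<c$, then no step is rejected and $\Loss(\theta_t)\to0$. The event $\Loss(\theta_0)<c$ has positive probability.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:plain}.

\begin{proposition}[Failure Without Perturbation]\label{prop:trap}
Let $\A$ be the two-state automaton accepting the strings of odd length over $\{a\}$. Let $\D=\{(aa,0),(aaa,1)\}$ and $\sigma=0$. For every sufficiently small $\eta$, with positive probability no step is rejected and the mean absolute error is at least $23/54$ at all times.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:trap}.

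\medskip\noindent Explanation: Below a fixed loss threshold, the gradient alone completes the training. For small steps, the number of restarts needed in Proposition~\ref{prop:main}(b) therefore stays bounded as $\delta\to0$. On the other hand, part (a) is false for $\sigma=0$.

\medskip\noindent Relation to Prior Work: Proposition~\ref{prop:plain} combines the standard descent inequality with the semialgebraic form of Sard's argument. General local convergence theorems of this kind are in~\cite{ABS}. Du et al.~\cite{Du} proved a similar coexistence of success and failure for a convolutional network with one hidden layer.

\section{Conclusion}

Symbolic feedforward networks can learn PFA labels because the loss is continuous and vanishes somewhere on a compact parameter space. With any positive noise level, one training run drives the error to zero almost surely. With no noise and small steps, it does so with a probability that is positive but can be less than one.

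\section{Limitations}

Like~\cite[Proposition~5.1]{D25}, our results concern empirical error. They give no useful bound on training time, since the hitting probability can be extremely small. They do not assert recovery of the target's matrices, and they do not explain the fast convergence of Adam reported in~\cite{D25}.

\section{Broader Impact}

This work is mathematical and reports no experiments. Its practical message is that a failed training run need not mean that the network has too few states.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:equiv}: Equivalence of Networks and PFAs}\label{app:equiv}

\begin{proof}
Reading $a$ sends the state distribution $s$ to $sT^a$, and taking the closure sends it to $sE^n$. So~\eqref{eq:net} at $\theta^\circ$ is the probability of ending in $F$. Conversely, products of stochastic matrices are stochastic, so $f_\theta$ is computed by the PFA with initial distribution $\pi_0C$, symbol matrices $T^aC$ and $\varepsilon$-matrix $I$.
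\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}: Learnability}\label{app:main}

\begin{proof}
Let $\theta^\circ$ list the matrices of $\A$, so that $\Loss(\theta^\circ)=0$.

\smallskip\noindent\textbf{1. Training is well defined.}
On $\Theta$, the numbers $f_\theta(x)$ and $1-f_\theta(x)$ are the total weights of the accepting and the rejecting paths. Almost surely all entries of $\theta_0$ are positive, so every path of positive weight at $\theta^\circ$ has positive weight at $\theta_0$. Hence $\Loss(\theta_0)<\infty$. By~\eqref{eq:train}, the loss never increases.

\smallskip\noindent\textbf{2. A ball of small loss.}
Fix $\delta>0$. By continuity, there is an open ball $B\subset\R^d$ centered at $\theta^\circ$ such that $\Loss<\delta$ on $B\cap\Theta$. The point $\theta_0$ lies in $B$ with positive probability, which proves (b). The projection $\Pi$ fixes $\theta^\circ$ and does not increase distances. Therefore $v_t\in B$ implies $\Pi(v_t)\in B\cap\Theta$, and so $\Loss(\theta_{t+1})<\delta$.

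\smallskip\noindent\textbf{3. The ball is hit.}
Let $\sigma>0$ and condition on $\theta_0$. All iterates lie in the compact set $K_{\Loss(\theta_0)}$, on which $\nabla\Loss$ is bounded. So there is a constant $R$ such that $\theta_t-\eta\nabla\Loss(\theta_t)$ is always within distance $R$ of every point of $B$. Whatever the past, the Gaussian vector $v_t$ then lies in $B$ with probability at least
\[
p=\operatorname{vol}(B)\,(2\pi\sigma^2)^{-d/2}e^{-R^2/(2\sigma^2)}>0 .
\]
Thus $\Pr[\Loss(\theta_t)\ge\delta\mid\theta_0]\le(1-p)^t$, and the nonincreasing sequence $\Loss(\theta_t)$ almost surely has limit below $\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ proves (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plain}: Convergence Without Perturbation}\label{app:plain}

This proof alone uses the following fact: every semialgebraic subset of $\R^d$ is a finite union of connected smooth submanifolds~\cite[Proposition~2.9.10]{BCR}.

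\begin{proof}
Write $\theta^+=\Pi(\theta-\eta\nabla\Loss(\theta))$. The projection satisfies
\begin{equation}\label{eq:proj}
\langle\theta-\eta\nabla\Loss(\theta)-\theta^+,\ \phi-\theta^+\rangle\le0\qquad\text{for all }\phi\in\Theta .
\end{equation}

\noindent\textbf{1. Descent.}
Fix any finite $c>0$. Choose $\rho\in(0,1]$ so that the closed $\rho$-neighborhood of $K_c$ lies in $U$. Let $\beta>0$ bound the norm of the gradient and the operator norm of the Hessian of $\Loss$ there. For $\eta\le\rho/\beta$ and $\theta\in K_c$,
\begin{equation}\label{eq:descent}
\|\theta^+-\theta\|\le\eta\beta,\qquad
\Loss(\theta^+)\le\Loss(\theta)-\frac{\|\theta^+-\theta\|^2}{2\eta}.
\end{equation}
The first bound holds because $\Pi$ does not increase distances, and it keeps the segment $[\theta,\theta^+]$ in the neighborhood. For the second, \eqref{eq:proj} with $\phi=\theta$ gives $\langle\nabla\Loss(\theta),\theta^+-\theta\rangle\le-\|\theta^+-\theta\|^2/\eta$. The Taylor remainder is at most $\frac\beta2\|\theta^+-\theta\|^2$, and $\beta\le1/\eta$.

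\smallskip\noindent\textbf{2. Finitely many critical values.}
Call $\theta\in\Theta\cap U$ \emph{critical} if $\nabla\Loss(\theta)$ is orthogonal to the face of $\Theta$ that has $\theta$ in its relative interior. The gradient is a rational function of $\theta$. So the critical points in the relative interior of each face form a semialgebraic set, and hence a finite union of connected smooth submanifolds. Along each of these, $\Loss$ has zero derivative and is constant. There are finitely many faces, so we can choose $c>0$ smaller than every positive value of $\Loss$ at a critical point. Put $\eta_0=\rho/\beta$ for this $c$.

\smallskip\noindent\textbf{3. Convergence.}
The event $\Loss(\theta_0)<c$ has positive probability by Step 2 of Appendix~\ref{app:main}. On this event, \eqref{eq:descent} shows that no step is rejected, that the iterates stay in $K_c$, and that $\|\theta_{t+1}-\theta_t\|\to0$. Take a limit point $\bar\theta\in K_c$. By continuity $\bar\theta^+=\bar\theta$, so~\eqref{eq:proj} gives $\langle\nabla\Loss(\bar\theta),\phi-\bar\theta\rangle\ge0$ for all $\phi\in\Theta$. Thus $\bar\theta$ is critical, and $\Loss(\bar\theta)\le c$ forces $\Loss(\bar\theta)=0$. By monotonicity, $\Loss(\theta_t)\to0$.
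\end{proof}

\subsection{Proof of Proposition~\ref{prop:trap}: Failure Without Perturbation}\label{app:trap}

\begin{proof}
Here $\pi_0=(1,0)$ and $\one_F=(0,1)^\top$. In the target, $E=I$ and $T^a$ swaps the states. For any $\theta\in\Theta$, write
\[
M=T^aC=\begin{pmatrix}1-p&p\\ q&1-q\end{pmatrix},\qquad \lambda=1-p-q .
\]
The vector $w=(M-I)\one_F=(p,-q)^\top$ satisfies $Mw=\lambda w$. Therefore
\begin{equation}\label{eq:gap}
f_\theta(aaa)-f_\theta(aa)=\lambda^2\,\pi_0Cw\le\lambda^2p\le\lambda^2(1-\lambda).
\end{equation}
If $\lambda>0$, the right side is at most $4/27$, so the mean absolute error $\frac12\bigl(f_\theta(aa)+1-f_\theta(aaa)\bigr)$ is at least $23/54$. It remains to show that $\lambda$ stays positive with positive probability.

If $\lambda=0$, the two outputs have a common value $z$ by~\eqref{eq:gap}, and $\Loss=-\frac12\log(z(1-z))\ge\log2$. At the point with $E=I$, $p=1/4$ and $q=0$, we have $\lambda=3/4$ and
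\[
\Loss=-\tfrac12\log\bigl(\tfrac9{16}\cdot\tfrac{37}{64}\bigr)<\log2 .
\]
Choose $c$ strictly between this value and $\log2$. Then $K_c$ splits into two compact sets, on which $\lambda>0$ and $\lambda<0$ respectively, and these are a positive distance apart. By~\eqref{eq:descent}, for small $\eta$ a run started in the first set rejects no step, stays in $K_c$, and takes steps too short to reach the second. Finally, $\{\Loss<c,\ \lambda>0\}$ is nonempty and open in $\Theta$, so it contains $\theta_0$ with positive probability.
\end{proof}

\end{document}
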